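# Restarting at the Leader: Minimax Regret on Curved Sets under Linear Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

In online linear optimization, a curved decision set permits regret below $\sqrt T$ when the cumulative gradients grow linearly. The known guarantees for adversarial sequences of this kind come from Follow-the-Leader (FTL). They are logarithmic on strongly convex sets. On $q$-uniformly convex sets, however, they are of order $T^{(q-2)/(q-1)}$, which is no better than $\sqrt T$ once $q\ge3$. We show that the minimax rate in Euclidean space is the square root of this bound, for every $q>2$. The rate is attained by restarting gradient ascent at the current leader, with no knowledge of the curvature, the growth rate or the horizon. On every compact convex set, the same algorithm is minimax optimal up to a factor $O(\ln\ln T)$. We also prove that logarithmic regret is possible only on strongly convex sets, find its exact leading constant, and determine the dependence on the dimension for $\ell_q$ balls.

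## 1 Introduction

Online linear optimization is a repeated game in which a learner chooses points of a convex set and competes with the best fixed point in hindsight. Its worst-case regret is of order $\sqrt T$. The standard hard sequences have gradients that nearly cancel, so it is natural to ask how much easier the game becomes when they do not.

To fix ideas, let $\mathcal K\subset\mathbb R^d$, $d\ge2$, be compact and convex, with Euclidean diameter $D>0$. In round $t$ the learner plays $x_t\in\mathcal K$, observes $g_t$ with $\|g_t\|\le1$, and gains $\langle g_t,x_t\rangle$. With $G_t:=\sum_{s\le t}g_s$, the regret is
$$\mathrm{Regret}_T:=\max_{x\in\mathcal K}\langle G_T,x\rangle-\sum_{t=1}^T\langle g_t,x_t\rangle .$$
Huang et al. [HLGS17] studied this game under the following condition, where $L\in(0,1)$:

> **(Growth condition):**
> $$\|G_t\|\ge Lt\qquad\text{for all }t\le T.\tag{1}$$

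The sequence is otherwise adversarial, and the direction of $G_t$ may drift. Let $V_T(\mathcal K,L)$ be the minimax regret over sequences satisfying (1). We may take the learner to be deterministic, since a random action can be replaced by its mean.

Huang et al. showed that FTL has regret $O(\ln T)$ under (1) when $\mathcal K$ is strongly convex. Kerdreux et al. [KdP21] extended the analysis to $q$-uniformly convex sets, such as $\ell_q$ balls with $q>2$, and obtained $O(T^{(q-2)/(q-1)})$. For the $\ell_4$ ball this is $T^{2/3}$, which is worse than the bound obtained by ignoring curvature altogether. Tsuchiya and Ito [TI24] obtained a better exponent, with an extra logarithmic factor, for stochastic gradients. Their argument uses a fixed mean gradient, which (1) does not provide. To our knowledge, it was not known whether $o(\sqrt T)$ regret is achievable under (1) for any $q\ge3$. This leads to our question: *what is the minimax regret under the growth condition, and how does it depend on the shape of the decision set?*

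Our answer uses one geometric quantity. Let $\omega(\tau)$ be the largest distance that a maximizer of a linear function over $\mathcal K$ can move when the function is rotated by an angle of at most $\tau$. Define
$$U_T:=\sum_{t=1}^T\frac1{\sqrt t}\,\omega\Big(\frac1{L\sqrt t}\Big).\tag{2}$$

First, we give an algorithm with regret $O(U_T)$, where the constant is absolute (Theorem 1). It retains regret $O(D\sqrt T)$ when (1) fails.

Second, for $L\le1/2$ we prove that every set forces regret $\Omega(U_T/\ln\ln T)$ (Theorem 2). Over the sets that obey a given concave modulus, the worst-case regret matches the upper bound up to an absolute constant (Theorem 3). For $q$-uniformly convex sets the minimax rate is
$$\Theta\big(T^{\frac{q-2}{2(q-1)}}\big),$$
with no logarithmic factor. For the $\ell_4$ ball this is $T^{1/3}$, while FTL does incur $T^{2/3}$.

Third, we compute $\lim_{T\to\infty}V_T/\ln T$ for every set (Theorem 4). Finally, we find the dependence on $d$ when an $\ell_q$ ball is paired with its dual norm (Theorem 5).

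## 2 Preliminaries

This section fixes the notation and recalls two standard facts. Norms without a subscript are Euclidean.

### 2.1 Definition: Leaders and their modulus

Let $\sigma(G):=\max_{x\in\mathcal K}\langle G,x\rangle$ be the support function. The set of maximizers is $X(G)=\partial\sigma(G)$, and we call its elements the *leaders* for $G$. For $\tau\in[0,\infty]$, define
$$\omega(\tau):=\max\big\{\|x-x'\|:\ \|u\|=\|u'\|=1,\ \angle(u,u')\le\tau,\ x\in X(u),\ x'\in X(u')\big\}.$$
The maximum exists by compactness. We also write
$$a(t):=\sqrt t\;\omega\Big(\frac1{L\sqrt t}\Big),\qquad\text{so that}\qquad U_T=\sum_{t\le T}\frac{a(t)}t .$$

> **Lemma 1.** The function $\omega$ is nondecreasing and equals $D$ on $[\pi,\infty]$. For all $\lambda,\tau>0$,
> $$\omega(\lambda\tau)\le\lceil\lambda\rceil\,\omega(\tau)\le(1+\lambda)\,\omega(\tau).$$

*Proof.* Monotonicity is clear. If $x,x'\in\mathcal K$ are at distance $D$ and $u=(x-x')/D$, then $x\in X(u)$ and $x'\in X(-u)$. Hence $\omega(\pi)=D$. For the last claim, cut a shortest arc from $u$ to $u'$ into $\lceil\lambda\rceil$ equal pieces, choose a leader at each cut, and apply the triangle inequality. ∎

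In particular, $\omega(\tau)>0$ for every $\tau>0$.

### 2.2 Definition: Uniformly convex and strongly convex sets

The set $\mathcal K$ is *$(\kappa,q)$-uniformly convex* if, for all $x,y\in\mathcal K$, it contains the ball of radius $\kappa\|x-y\|^q$ around $(x+y)/2$. It is *strictly convex* if every nonzero $G$ has exactly one leader.

Let
$$R(\mathcal K):=\inf\{R\ge0:\ R\|\cdot\|-\sigma\text{ is convex}\}\in(0,\infty].$$
This is the smallest radius of a ball inside which $\mathcal K$ slides freely [Sch14, Section 3.2]. We call $\mathcal K$ *strongly convex* if $R(\mathcal K)<\infty$. For a smooth body, $1/R(\mathcal K)$ is the smallest principal curvature of the boundary.

### 2.3 Follow-the-Leader and gradient ascent

FTL plays $x_t\in X(G_{t-1})$. Since $\sigma(G_{t-1})=\langle G_{t-1},x_t\rangle$, telescoping gives
$$\mathrm{Regret}_T=\sum_{t=1}^T\big(\sigma(G_t)-\langle G_t,x_t\rangle\big).\tag{3}$$

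Projected gradient ascent updates $x_{k+1}=\mathrm{Proj}_{\mathcal K}(x_k+\eta g_k)$. If it starts at $c\in\mathcal K$ and runs for at most $n$ rounds with $\|g_k\|\le1$, then [Zin03]
$$\sum_k\langle g_k,y-x_k\rangle\le\frac{\|y-c\|^2}{2\eta}+\frac{\eta n}2\qquad\text{for all }y\in\mathcal K.\tag{4}$$

### 2.4 Related works on fast rates from curvature

Besides their upper bound for FTL, Huang et al. [HLGS17] proved a logarithmic lower bound on ellipses. Their instance has one deterministic coordinate and one coin of random bias. Our Euclidean lower bounds use instances of the same form. Molinaro [Mol20] analyzed FTL on strongly convex sets in general norms.

For stochastic gradients on $q$-uniformly convex sets, the bound of Tsuchiya and Ito [TI24] is
$$O\Big(T^{\frac{q-2}{2(q-1)}}(\ln T)^{\frac q{2(q-1)}}\Big).$$
Curvature also helps when the learner receives a hint about each gradient [DFHJ17]. In that model, Bhaskara et al. [BCKP20] proved a lower bound of order $T^{(q-2)/(q-1)}$ on $\ell_q$ balls whose dimension grows with $T$. The lower bound in Theorem 5 extends this type of construction to all dimensions. Uniformly convex losses, as opposed to sets, are treated in [ST10].

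Restarting a gradient method near the optimum is a standard device in stochastic optimization [JN14, HK14]. Blockwise localization in online learning appears in [RSS12]. We combine these ideas with a doubling trick on the observed regret.

## 3 Main results: Minimax Regret under the Growth Condition

FTL reacts in full to every gradient, so an adversary can make it oscillate across a flat part of the boundary. Gradient ascent is stable, but it pays in (4) for the distance from its starting point to the comparator. If it starts at a leader, a distant comparator has already fallen behind, and that deficit pays for the distance.

### 3.1 Leader+Restart

The algorithm works in blocks of doubling length. Within a block it keeps a regret budget $r$, which also sets the step size.

> **Algorithm 1: Leader+Restart**
>
> Play any $x_1\in\mathcal K$ and observe $g_1$. For $n=1,2,4,\dots$:
>
> 1. Set $r\gets D$ and $B\gets\mathrm{Regret}_n$, and choose $x_{n+1}\in X(G_n)$.
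> 2. For $t=n+1,\dots,2n$:
>    - Play $x_t$ and observe $g_t$.
>    - If $\mathrm{Regret}_t>B+r$, set $r\gets2r$ and $B\gets\mathrm{Regret}_t$, and choose $x_{t+1}\in X(G_t)$.
>    - Otherwise, set $x_{t+1}\gets\mathrm{Proj}_{\mathcal K}\big(x_t+\frac rn g_t\big)$.

A round costs one linear maximization and at most one projection. The only parameter is $D$.

Fix a horizon $T$, and let $\mathcal N$ be the set of $n\in\{1,2,4,\dots\}$ with $n<T$. We call $r>0$ *safe* for block $n$ if
$$\frac{n\|y-c\|^2}{2r}\le\frac r2+\langle G_s,c-y\rangle\tag{5}$$
for all $s\le T$ with $n\le s<2n$, all $c\in X(G_s)$ and all $y\in\mathcal K$. Any number larger than a safe one is also safe.

> **Lemma 2.** If $r_n\ge D$ is safe for block $n$ for each $n\in\mathcal N$, then Algorithm 1 satisfies
> $$\mathrm{Regret}_T\le D+8\sum_{n\in\mathcal N}r_n.$$

*Proof.* One round increases the regret by at most $\sigma(g_t)-\langle g_t,x_t\rangle\le D$.

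A *stage* is a maximal run of rounds in one block with the same budget $r$. Consider a stage that starts after round $s$ at $c\in X(G_s)$. For each round $t$ of the stage, (4) gives
$$
\begin{aligned}
\mathrm{Regret}_t-\mathrm{Regret}_s
&=\max_{y\in\mathcal K}\Big\{\sum_{k=s+1}^t\langle g_k,y-x_k\rangle-\langle G_s,c-y\rangle\Big\}\\
&\le\frac r2+\max_{y\in\mathcal K}\Big\{\frac{n\|y-c\|^2}{2r}-\langle G_s,c-y\rangle\Big\}.
\end{aligned}
$$
If $r$ is safe, the right side is at most $r$, so the budget is not doubled. Thus all budgets in block $n$ are at most $2r_n$, and their sum is at most $4r_n$.

A stage ends as soon as its budget is exceeded, so it adds at most $r+D\le2r$ to the regret. Block $n$ therefore adds at most $8r_n$. Round 1 adds at most $D$. ∎

The next lemma obtains a safe budget from the geometry of $\mathcal K$. Let
$$m_n:=\min\{\|G_s\|:\ n\le s<2n,\ s\le T\}.$$

> **Lemma 3.** The number $r_n:=8\sqrt n\,\omega(\sqrt n/m_n)$ is safe for block $n$, and $r_n\ge D$.

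*Proof.* Put $w:=\omega(\sqrt n/m_n)$. Since $m_n\le n$, Lemma 1 gives
$$D=\omega(\pi)\le(1+\pi\sqrt n)\,w\le r_n.$$

Fix $s,c,y$ as in (5), and write $G=G_s$. Let $z:=n(y-c)/r_n$ and $x'\in X(G+z)$. We claim that
$$\|x'-c\|\le\Big(1+\frac{\pi\|z\|}{\sqrt n}\Big)w.\tag{6}$$
If $m_n=0$, then $w=D$ and the claim is trivial. Suppose that $m_n>0$. If $\|z\|<\|G\|$, then
$$\angle(G,G+z)\le\arcsin(\|z\|/\|G\|)\le\pi\|z\|/m_n.$$
If $\|z\|\ge\|G\|$, then $\omega(\pi\|z\|/m_n)=D$. In both cases $\|x'-c\|\le\omega(\pi\|z\|/m_n)$, and Lemma 1 gives (6).

Since $x'$ and $c$ are leaders,
$$\langle G+z,y\rangle\le\langle G+z,x'\rangle\le\langle G,c\rangle+\langle z,x'\rangle.$$
Hence $\langle z,y-c\rangle-\langle G,c-y\rangle\le\|z\|\,\|x'-c\|$. By the choice of $z$,
$$\frac{n\|y-c\|^2}{2r_n}=\frac12\langle z,y-c\rangle=\frac{4w\|z\|^2}{\sqrt n}.$$
Combining these facts with (6), we obtain
$$\frac{n\|y-c\|^2}{2r_n}-\langle G,c-y\rangle\le w\|z\|-\frac{(4-\pi)w\|z\|^2}{\sqrt n}\le\frac{w\sqrt n}{4(4-\pi)}\le\frac{r_n}2.\qquad∎$$

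> **Theorem 1.** On every sequence with $\|g_t\|\le1$, Algorithm 1 satisfies
> $$\mathrm{Regret}_T\le\min\Big\{29D\sqrt T,\ \ D+64\sum_{n\in\mathcal N}\sqrt n\;\omega\Big(\frac{\sqrt n}{m_n}\Big)\Big\}.$$
> Under the growth condition (1), $\mathrm{Regret}_T\le133\,U_T$.

*Proof.* The budget $D\sqrt n$ is always safe, and $\sum_{n\in\mathcal N}\sqrt n\le3.5\sqrt T$. Lemma 2 then gives the first bound. Lemmas 2 and 3 give the second.

Under (1) we have $m_n\ge Ln$, so the second bound is at most $D+64\sum_{n\in\mathcal N}a(n)$. Since $a(t)/t$ is nonincreasing,
$$a(n)\le2\sum_{n/2<t\le n}\frac{a(t)}t.$$
Thus $\sum_{n\in\mathcal N}a(n)\le2U_T$. Finally, $D\le5\,\omega(1)\le5\,U_T$. ∎

The same argument covers two neighboring settings.

**Stochastic gradients.** Suppose that the $g_t$ are i.i.d. with $\|\mathbb Eg_1\|\ge L$. Kolmogorov's maximal inequality gives $\mathbb P(m_n<Ln/2)\le8/(L^2n)$. Put $y=L\sqrt n$. By Lemma 1,
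$$\mathbb E\,\omega(\sqrt n/m_n)\le\Big(2+(1+\pi y)\min\{1,8/y^2\}\Big)\,\omega(1/y)\le12\,\omega(1/y).$$
Hence $\mathbb E\,\mathrm{Regret}_T=O(U_T)$. For linear gains in Euclidean space, this removes the logarithmic factor from the bound of [TI24] for every $q>2$ (see Example 1).

**Concave gains.** Suppose that the gains $f_t$ are concave and differentiable, with $\|\nabla f_t\|\le1$ on $\mathcal K$. Let $c_s$ maximize $F_s:=\sum_{k\le s}f_k$ over $\mathcal K$, and set $G_s:=\nabla F_s(c_s)$. Then
$$c_s\in X(G_s),\qquad F_s(c_s)-F_s(y)\ge\langle G_s,c_s-y\rangle\quad\text{for all }y\in\mathcal K.$$
Run Algorithm 1 with $g_t=\nabla f_t(x_t)$, with restarts at $c_s$, and with the regret measured by the $f_t$. The equality in the proof of Lemma 2 becomes an inequality in the required direction, and one round still adds at most $D$. Theorem 1 therefore holds unchanged.

### 3.2 Lower bounds

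We first turn a large value of $\omega$ into a large second difference of $\sigma$.

> **Lemma 4.** For every $\tau>0$ there are orthonormal vectors $u,v$ such that
> $$\sigma(u+3\tau v)+\sigma(u-3\tau v)-2\sigma(u)\ge\tau\,\omega(\tau).$$

*Proof.* Let $x_1\in X(u_1)$ and $x_2\in X(u_2)$ attain $w:=\omega(\tau)$, and put $v:=(x_1-x_2)/w$. Then $\langle u_1,v\rangle\ge0\ge\langle u_2,v\rangle$. Hence a shortest arc from $u_1$ to $u_2$ contains a unit vector $u\perp v$.

For $x\in X(u)$ and $i=1,2$,
$$\sigma(u)-\langle u,x_i\rangle=\langle u,x-x_i\rangle\le\langle u-u_i,x-x_i\rangle\le\tau w.$$
It follows that
$$\sigma(u+3\tau v)+\sigma(u-3\tau v)\ge\langle u,x_1+x_2\rangle+3\tau w\ge2\sigma(u)+\tau w.\qquad∎$$

We now describe the hard sequences. Fix orthonormal $u,v$ and $0<b\le\sqrt{1-L^2}$. For $\theta\in[-\frac12,\frac12]$, let
$$g_t=Lu+b\,\xi_tv,\qquad\xi_t\in\{-1,1\}\text{ i.i.d. with mean }\theta.\tag{7}$$
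Every realization satisfies (1), because $\langle G_t,u\rangle=Lt$. Define
$$\varphi(\theta):=\sigma(Lu+b\theta v),\qquad\ell_t(\theta):=\mathbb E_\theta\big[\varphi(\theta)-\langle Lu+b\theta v,x_t\rangle\big]\ge0.$$
Jensen's inequality gives $\mathbb E_\theta\,\mathrm{Regret}_T\ge\sum_t\ell_t(\theta)$. To bound $V_T$ from below, it therefore suffices to bound the average of this sum over a prior on $\theta$, uniformly over learners.

Let $\mu$ be the second derivative of the convex function $\varphi$, viewed as a measure. For $\theta_0>0$,
$$\varphi(\theta_0)+\varphi(-\theta_0)-2\varphi(0)=\int(\theta_0-|z|)_+\,\mu(dz).\tag{8}$$
Let $\Gamma_t(\theta,\theta')$ be one minus the total variation distance between the laws of $(\xi_1,\dots,\xi_{t-1})$ under $\theta$ and $\theta'$. The Kullback–Leibler divergence for one coin is at most $\frac43(\theta-\theta')^2$. By Pinsker's inequality,
$$\Gamma_t(\theta,\theta')\ge\tfrac12\qquad\text{whenever }|\theta-\theta'|\le\frac1{2\sqrt t}.\tag{9}$$

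> **Lemma 5.** For every learner and every probability density $\rho$ supported on $[-\frac12,\frac12]$,
> $$\int\ell_t\,\rho\ \ge\ \int\mu(dz)\int_0^\infty h\,\min\{\rho(z-h),\rho(z+h)\}\,\Gamma_t(z-h,z+h)\,dh.$$

*Proof.* Draw $\theta\sim\rho$, and let $\hat\theta:=\mathbb E[\theta\mid\xi_1,\dots,\xi_{t-1}]$. The action $x_t$ depends only on these coins, so $\mathbb E\langle Lu+b\theta v,x_t\rangle\le\mathbb E\varphi(\hat\theta)$.

On $[-\frac12,\frac12]$, the function $\varphi(\theta)$ equals an affine function plus $\int_{(-1/2,1/2)}(\theta-z)_+\,\mu(dz)$. Hence
$$\int\ell_t\,\rho\ge\int\mathbb E\big[(\theta-z)_+-(\hat\theta-z)_+\big]\,\mu(dz).$$
Let $E:=\{\hat\theta>z\}$. Since $\mathbb E(\hat\theta-z)_+=\mathbb E[(\theta-z)\mathbf 1_E]$, the inner expectation equals
$$\int_0^\infty h\,\big[\rho(z+h)\,\mathbb P_{z+h}(E^c)+\rho(z-h)\,\mathbb P_{z-h}(E)\big]\,dh.$$
The claim follows from $\mathbb P_{z+h}(E^c)+\mathbb P_{z-h}(E)\ge\Gamma_t(z-h,z+h)$. ∎

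The next theorem shows that flatness at one angular scale keeps producing regret at all later time scales.

> **Theorem 2.** For every $\mathcal K$, every $L\le1/2$ and every $T\ge1$,
> $$V_T(\mathcal K,L)\ \ge\ \frac1{20000}\max_{s\in\{1,\dots,T\}}a(s)\ln\frac{eT}s\ \ge\ \frac{U_T}{20000\,(1+\ln\ln(eT))}.$$

*Proof.* Fix $s$, and set
$$\tau:=\frac1{24L\sqrt s},\qquad\theta_0:=6L\tau=\frac1{4\sqrt s}.$$
Use (7) with $b=1/2$ and with $u,v$ from Lemma 4. Then $\varphi(\pm\theta_0)=L\sigma(u\pm3\tau v)$. By (8), Lemma 4 and Lemma 1,
$$\mu([-\theta_0,\theta_0])\ge\frac{L\tau\,\omega(\tau)}{\theta_0}=\frac{\omega(\tau)}6\ge\frac{a(s)}{144\sqrt s}.$$

Let $\rho$ be uniform on $[-2\theta_0,2\theta_0]$, where it equals $\sqrt s$. In Lemma 5, keep only $|z|\le\theta_0$ and $h\le1/(4\sqrt{\max\{s,t\}})$. By (9),
$$\int\ell_t\,\rho\ge\frac{a(s)}{144\sqrt s}\cdot\frac{\sqrt s}{64\max\{s,t\}}=\frac{a(s)}{9216\max\{s,t\}}.$$
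Since $\sum_{t\le T}1/\max\{s,t\}\ge1+\frac12\ln(T/s)$, the first inequality follows.

Let $M$ be the maximum in the statement. The function $t\mapsto t\ln(eT/t)$ is increasing on $[1,T]$, so
$$U_T\le\sum_{t\le T}\frac M{t\ln(eT/t)}\le M\big(1+\ln\ln(eT)\big).\qquad∎$$

For a class of sets defined by a modulus, the factor $\ln\ln T$ disappears.

> **Theorem 3.** Let $\bar\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\bar\omega(0)=0$, and equal to a positive constant on $[1,\infty)$. There is a compact convex $\mathcal K\subset\mathbb R^2$ with $\omega\le\bar\omega$ such that, for all $T$ and all $L\le1/2$,
> $$V_T(\mathcal K,L)\ge c\sum_{t=1}^T\frac1{\sqrt t}\,\bar\omega\Big(\frac1{L\sqrt t}\Big).$$
> Here $c>0$ is an absolute constant.

The proof places the flat directions of $\mathcal K$ on a Cantor set and is given in Appendix A. We now apply Theorems 1 and 2 to two families of sets.

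> **Example 1.** *(Uniformly convex sets.)* Let $q>2$, $L\le1/2$ and $T\ge L^{-2}$. The supremum of $V_T(\mathcal K,L)$ over $(\kappa,q)$-uniformly convex sets is
> $$\Theta_q\Big((\kappa L)^{-\frac1{q-1}}\;T^{\frac{q-2}{2(q-1)}}\Big).$$
> The upper bound holds in every dimension, and the lower bound already holds in the plane.

*Proof.* Let $u,u'$ be unit vectors with leaders $x,x'$. Uniform convexity gives $\langle u,x-x'\rangle\ge2\kappa\|x-x'\|^q$. Adding the same inequality for $u'$ gives
$$\langle u-u',x-x'\rangle\ge4\kappa\|x-x'\|^q.$$
Hence $\omega(\tau)\le(\tau/(4\kappa))^{1/(q-1)}$, and Theorem 1 gives the upper bound.

The planar $\ell_q$ ball is $(\kappa_q,q)$-uniformly convex for some $\kappa_q>0$, by Clarkson's inequality (stated in Appendix C) and equivalence of norms. Comparing its leaders for $(1,0)$ and $(1,\tau)$ shows that $\omega(\tau)\ge(\tau/2)^{1/(q-1)}$ for $\tau\le1$. Apply Theorem 2 with $s=T$. A dilation by $\lambda$ multiplies the regret by $\lambda$ and $\kappa_q$ by $\lambda^{1-q}$, which gives the dependence on $\kappa$. ∎

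> **Example 2.** *(Strictly convex sets.)* For fixed $L\le1/2$, we have $V_T(\mathcal K,L)=o(\sqrt T)$ if and only if $\mathcal K$ is strictly convex.

*Proof.* By compactness, $\omega(\tau)\to\omega(0)$ as $\tau\to0$, and $\omega(0)=0$ exactly when leaders are unique. If $\omega(0)=0$, then $U_T=o(\sqrt T)$. Otherwise $a(T)\ge\omega(0)\sqrt T$, and Theorem 2 applies. ∎

We now compare with FTL. Its slower rate comes from the algorithm and not from the analysis.

> **Proposition 1.** For every $\mathcal K$, every $L\le1/2$ and every $T\ge2$, there is a sequence satisfying (1) on which FTL has regret at least $a(T^2)/288$.

*Proof.* Take $u,v$ from Lemma 4 with $\tau=1/(12LT)$. Put $u_t:=u+(-1)^t3\tau v$ and $G_t:=Lt\,u_t$. Then $\|g_t\|\le L+6\tau LT\le1$, and (1) holds.

For $t\ge2$ we have $x_t\in X(u_{t-1})$ and $u_t=2u-u_{t-1}$. Thus $\langle u_t,x_t\rangle\le2\sigma(u)-\sigma(u_{t-1})$. By (3), Lemma 4 and Lemma 1,
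$$\mathrm{Regret}_T\ge\sum_{t=2}^TLt\,\tau\omega(\tau)\ge\frac{T\omega(\tau)}{24}\ge\frac{T}{288}\,\omega\Big(\frac1{LT}\Big).\qquad∎$$

Lemma 1 gives $a(t)\le2a(T)$ for $t\le T$, so $V_T=O(a(T)\ln(eT))$. Up to a logarithmic factor, FTL can therefore be made to lose as much in $T$ rounds as an optimal learner loses in $T^2$ rounds. On the planar $\ell_q$ ball, Proposition 1 matches the bound $T^{(q-2)/(q-1)}$ of [KdP21].

### 3.3 Logarithmic regret and its exact constant

Huang et al. [HLGS17] showed that strong convexity is sufficient for logarithmic regret. On ellipses, their upper and lower bounds differ by a constant factor. The next theorem closes that gap, needs no smoothness, and shows that strong convexity is also necessary.

> **Theorem 4.** For every $\mathcal K$ and every $L\in(0,1)$,
> $$\lim_{T\to\infty}\frac{V_T(\mathcal K,L)}{\ln T}=\frac{1-L^2}{2L}\,R(\mathcal K).$$
> In particular, $V_T=O(\ln T)$ if and only if $\mathcal K$ is strongly convex. In that case FTL attains the limit.

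The proof is given in Appendix B.

### 3.4 Dependence on the dimension for $\ell_q$ balls

The results so far are Euclidean and do not depend on $d$. The bound of [KdP21] also applies when an $\ell_q$ ball is paired with its dual norm. There the dimension decides how much can be gained over FTL.

> **Theorem 5.** Let $2<q<\infty$ and $p=q/(q-1)$, and let $\mathcal K$ be the unit ball of $\ell_q^d$. Put $m:=\min\{d,T\}$ and $W:=\sqrt T\,m^{1/2-1/q}$, and suppose that $W/T\le L\le1/2$. Over sequences with $\|g_t\|_p\le1$ and $\|G_t\|_p\ge Lt$, the minimax regret is
> $$\Theta_q\Big(L^{-\frac1{q-1}}\,(mT)^{\frac{q-2}{2(q-1)}}\Big).$$

The proof is given in Appendix C. The bound for FTL is thus of optimal order exactly when $d=\Omega(T)$. At the endpoint $L=W/T$ the rate equals $W$, the order of the minimax regret without a growth condition (see [SST11]).

## 4 Conclusion

Under the growth condition, the minimax regret is governed by how far the leader moves when the cumulative gradient turns by an angle $1/(L\sqrt t)$. This gives the optimal rate for uniformly convex sets and for every concave modulus. It also shows that strict convexity characterizes regret $o(\sqrt T)$ and that strong convexity characterizes regret $O(\ln T)$.

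For an individual set with an irregular modulus, our upper and lower bounds can differ by a factor $\ln\ln T$. We have not closed that gap, and doing so may require more information about the set than its modulus.

## A Proof of Theorem 3

We combine the classical Cantor construction of a measure with a prescribed modulus and Assouad's method [Tsy09]. The set we construct has $\omega\le21\bar\omega$. Shrinking it by a factor of 21 proves the theorem.

**The set.** Let $A:=\bar\omega(1)$ and $\tau_0:=1$. For $j\ge1$, let $\tau_j$ be the smallest solution of $\bar\omega(\tau_j)=3^{-j}A$. Concavity gives $\tau_{j+1}\le\tau_j/3$, so $\sum_{i>j}\tau_i\le\tau_j/2$.

Let $Z:=\sum_{j\ge1}\zeta_j\tau_j$, where the $\zeta_j$ are independent and uniform on $\{-1,0,1\}$. Then $|Z|\le1/2$. Define
$$\mathcal K:=\big\{A\,\mathbb E[s(Z)\,(-Z,1)]:\ s\text{ measurable},\ |s|\le1\big\}.$$
This set is compact and convex, with $\sigma(u)=A\,\mathbb E|u_2-Zu_1|$. The leaders for $u$ come from the functions $s$ that equal $\mathrm{sign}(u_2-Zu_1)$ almost surely wherever this sign is nonzero.

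**Its modulus.** Let $\tau_{j+1}<\tau\le\tau_j$ with $j\ge0$. Let $s,s'$ give leaders for two directions at angle at most $\tau$. Outside a null set, $s(Z)\ne s'(Z)$ implies that the arc between the two directions contains a vector parallel to $(1,Z)$. Since $|Z|\le1/2$ and $\tau\le1$, this confines $Z$ to an interval $I$ of length at most $\frac54\tau$.

The $3^j$ values of $\sum_{i\le j}\zeta_i\tau_i$ are $\tau_j$-separated, and $Z$ is within $\tau_j/2$ of this partial sum. At most three of these values are therefore compatible with $Z\in I$. Hence
$$\omega(\tau)\le2A\cdot\tfrac{\sqrt5}2\cdot3\cdot3^{-j}\le21\,\bar\omega(\tau_{j+1})\le21\,\bar\omega(\tau).$$
For $\tau>1$ we have $\omega(\tau)\le\sqrt5A\le21\,\bar\omega(\tau)$.

In the other direction, the second coordinates of leaders for $(1,\tau_j)$ and $(1,-\tau_j)$ differ by at least $2A\,\mathbb P(|Z|<\tau_j)\ge2A3^{-j}$. Thus
$$\omega(2\tau_j)\ge2\,\bar\omega(\tau_j).\tag{10}$$

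**The adversary.** Use (7) with $u=(1,0)$, $v=(0,1)$ and $b=1/2$. Let
$$\theta:=2L\sum_{j\ge1}\epsilon_j\tau_j,$$
where the $\epsilon_j$ are independent uniform signs. Then $|\theta|\le1/2$.

Consider two parameters $\theta,\theta'$ that differ only in $\epsilon_j$. Write them as $2L(z\pm\tau_j)$ with $z=\sum_{i\ne j}\epsilon_i\tau_i$. Then
$$\Delta:=\varphi(\theta)+\varphi(\theta')-2\varphi\Big(\frac{\theta+\theta'}2\Big)=2AL\,\mathbb E\big(\tau_j-|z-Z|\big)_+.$$
With probability $3^{-j}$, we have $\zeta_i=\epsilon_i$ for all $i<j$ and $\zeta_j=0$. On this event $z-Z=z'-Z'$, where $z'$ is fixed, $Z'$ is symmetric, and $|z'|,|Z'|\le\tau_j/2$. Since
$$\mathbb E|z'-Z'|=\mathbb E\max\{|z'|,|Z'|\}\le\tau_j/2,$$
we obtain $\Delta\ge L\tau_j\bar\omega(\tau_j)$.

For each $x\in\mathcal K$, the gaps $\varphi(\theta)-\langle Lu+b\theta v,x\rangle$ and $\varphi(\theta')-\langle Lu+b\theta'v,x\rangle$ are nonnegative and sum to at least $\Delta$. Summing against the minimum of the two laws gives
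$$\ell_t(\theta)+\ell_t(\theta')\ge\Gamma_t(\theta,\theta')\,\Delta.$$
Let $N_j:=(8L\tau_j)^{-2}$. Since $|\theta-\theta'|=4L\tau_j$, inequality (9) applies when $t\le N_j$. Averaging over the signs gives
$$\mathbb E\,\ell_t(\theta)\ge\frac{L\tau_j\bar\omega(\tau_j)}4=\frac{\bar\omega(\tau_j)}{32\sqrt{N_j}}\qquad\text{for every }j\ge1\text{ with }t\le N_j.$$
These bounds decrease by a factor of at least 9 as $j$ increases, so their maximum is at least half their sum. We sum over $t$ and use $\lfloor N_j\rfloor\ge N_j/2$ for $N_j\ge1$. This gives
$$V_T\ge\frac1{128}\sum_{j\ge1:\ 1\le N_j<T}\bar\omega(\tau_j)\sqrt{N_j}.\tag{11}$$

Let $J\ge1$ be the first index with $N_J\ge T$. Then $2\tau_J\le1/(L\sqrt T)$. By (10) and Theorem 2 with $s=T$,
$$V_T\ge10^{-4}\,\bar\omega(\tau_J)\sqrt T.\tag{12}$$

**Comparison with the sum.** Assign each $t\le T$ to the first $j\ge1$ with $t\le N_j$. For this $j$,
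$$\bar\omega\Big(\frac1{L\sqrt t}\Big)\le8\,\bar\omega\Big(\frac1{8L\sqrt t}\Big)\le8\,\bar\omega(\tau_{j-1})=24\,\bar\omega(\tau_j).$$
Therefore
$$\sum_{t\le T}\frac1{\sqrt t}\,\bar\omega\Big(\frac1{L\sqrt t}\Big)\le48\sum_{j\ge1:\ 1\le N_j<T}\bar\omega(\tau_j)\sqrt{N_j}+48\,\bar\omega(\tau_J)\sqrt T.$$
By (11) and (12), the right side is at most an absolute constant times $V_T$. ∎

## B Proof of Theorem 4

**Upper bound.** Suppose that $R:=R(\mathcal K)<\infty$. Then $H:=R\|\cdot\|-\sigma$ is convex and positively homogeneous.

Let $G\ne0$ and $c\in X(G)$. Adding $c$ to a subgradient of $H$ at $G$ gives a subgradient of $R\|\cdot\|$ at $G$. Hence $RG/\|G\|-c\in\partial H(G)$. By homogeneity, for all $G'$,
$$\sigma(G')-\langle G',c\rangle\le R\Big(\|G'\|-\frac{\langle G',G\rangle}{\|G\|}\Big).$$

Apply this to FTL, and write $\delta_t:=\|G_t\|-\|G_{t-1}\|$. For $t\ge2$, the $t$-th term of (3) is at most
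$$R\,\frac{\|g_t\|^2-\delta_t^2}{2\|G_{t-1}\|}\le R\,\frac{1+L^2-2L\delta_t}{2\|G_{t-1}\|}\le R\Big(\frac{1+L^2}{2L(t-1)}-L\ln\frac{\|G_t\|}{\|G_{t-1}\|}\Big).$$
The first step uses $(\delta_t-L)^2\ge0$. The second uses (1) and $\ln(1+y)\le y$. Since $\|G_T\|/\|G_1\|\ge LT$,
$$\mathrm{Regret}_T\le D+R\Big(\frac{1+L^2}{2L}(1+\ln T)-L\ln(LT)\Big)=\frac{1-L^2}{2L}R\ln T+O(1).$$

**Lower bound.** Fix $0<R'<R(\mathcal K)$, so that $H':=R'\|\cdot\|-\sigma$ is not convex. We claim that for every sufficiently small $\tau>0$ there are orthonormal $u,v$ with
$$\sigma(u+\tau v)+\sigma(u-\tau v)-2\sigma(u)>2R'\big(\sqrt{1+\tau^2}-1\big).\tag{13}$$

Suppose not. Then, along a sequence $\tau\to0$,
$$H'(u+\tau v)+H'(u-\tau v)\ge2H'(u)\qquad\text{for all orthonormal }u,v.$$
Take a line that misses the origin. In the plane it spans, cover the line by consecutive sectors of angle $\arctan\tau$. Let $H_\tau$ be linear on each sector and equal to $H'$ on the bounding rays. The displayed inequality says that $H_\tau$ is convex across each ray, so $H_\tau$ is convex on the line. As $\tau\to0$, $H_\tau$ converges pointwise to $H'$. Thus $H'$ is convex on every line that misses the origin, and by continuity on every line. This contradiction proves (13).

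Use (7) with these $u,v$ and with $b=\sqrt{1-L^2}$. Take $\tau$ small enough that $\theta_0:=L\tau/b\le1/2$, and let $\rho(z):=(\theta_0-|z|)_+/\theta_0^2$. By (8) and (13),
$$\int\rho\,d\mu\ge\frac{(1-L^2)R'}L\cdot\frac{2(\sqrt{1+\tau^2}-1)}{\tau^2}.\tag{14}$$

The likelihood ratio of two coin sequences is monotone in the sum of the coins. Their total variation distance is therefore the largest difference between the distribution functions of that sum. For $|z|<\theta_0$ and $y>0$, the central limit theorem gives
$$\Gamma_t\Big(z-\frac y{\sqrt t},\,z+\frac y{\sqrt t}\Big)\to2\Phi\Big(-\frac y{\sqrt{1-z^2}}\Big),$$
where $\Phi$ is the standard normal distribution function.

Let $B_t$ be the right side of the inequality in Lemma 5. It does not depend on the learner, and $V_T\ge\sum_{t\le T}B_t$. Substitute $h=y/\sqrt t$ and apply Fatou's lemma. Since $\int_0^\infty2y\,\Phi(-y)\,dy=\frac12$,
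$$\liminf_{t\to\infty}\,tB_t\ge\int\frac{1-z^2}2\,\rho(z)\,\mu(dz)\ge\frac{1-\theta_0^2}2\int\rho\,d\mu.$$
The same lower bound therefore holds for $\liminf_TV_T/\ln T$. Insert (14), let $\tau\to0$, and then let $R'\uparrow R(\mathcal K)$. ∎

## C Proof of Theorem 5

Clarkson's inequality [Cla36] gives, for $c,y\in\mathcal K$,
$$\Big\|\frac{c+y}2\Big\|_q^q+\Big\|\frac{c-y}2\Big\|_q^q\le1.$$
Combine it with Hölder's inequality and $(1-x)^{1/q}\le1-x/q$. For $c\in X(G)$ and $y\in\mathcal K$, we obtain
$$\langle G,c-y\rangle\ge\gamma\|G\|_p\,\|c-y\|_q^q,\qquad\gamma:=2^{1-q}/q.\tag{15}$$

**Upper bound for $d\le T$.** Run Algorithm 1, which is applicable because $\|g_t\|\le\|g_t\|_p\le1$. Let $\beta:=d^{1/2-1/q}$, so that $\|z\|\le\beta\|z\|_q$ and $D=2\beta$. Define
$$r_n:=\Big(\frac{\beta^q\,n^{(q-2)/2}}{2\gamma L}\Big)^{\frac1{q-1}}=\Big(\frac{(dn)^{(q-2)/2}}{2\gamma L}\Big)^{\frac1{q-1}}.$$
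Since $L\le1/2$, we have $r_n\ge D$.

We check that $r_n$ is safe. If $\|y-c\|\le r_n/\sqrt n$, then (5) is immediate. Otherwise, (15) gives
$$\langle G_s,c-y\rangle\ge\gamma Ln\,\beta^{-q}\Big(\frac{r_n}{\sqrt n}\Big)^{q-2}\|y-c\|^2=\frac{n\|y-c\|^2}{2r_n}.$$
The $r_n$ grow geometrically over $\mathcal N$, so Lemma 2 gives the stated bound.

**Upper bound for $d>T$.** This is the bound for FTL from [KdP21], whose short proof we recall. Let $t\ge2$ and $\delta:=\|x_{t+1}-x_t\|_q$. By (15), the $t$-th term of (3) equals
$$\langle g_t,x_{t+1}-x_t\rangle-\langle G_{t-1},x_t-x_{t+1}\rangle\le\delta-\gamma L(t-1)\delta^q\le\big(\gamma L(t-1)\big)^{-\frac1{q-1}}.$$
The first term of (3) is at most 2. Summing gives $O_q\big(L^{-1/(q-1)}T^{(q-2)/(q-1)}\big)$.

**Lower bound.** Index the coordinates by $0,\dots,d-1$, and let $k:=\min\{d-1,T\}\ge m/2$. Set
$$g_t:=Le_0+\tfrac12\xi_te_{j(t)},$$
where the $\xi_t$ are independent uniform signs and $j(t)$ cycles through $1,\dots,k$. Every realization is admissible, and the expected gain of any learner is at most $LT$.

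Let $S_j$ be the sum of the signs assigned to coordinate $j$. It has at least $T/(2k)$ terms. A sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$ [Sza76], so $\mathbb E|S_j|\ge\sqrt{T/(4k)}$.

For $\varepsilon\in(0,1]$, consider the comparator with
$$y_0=(1-\varepsilon^q)^{1/q}\ge1-\varepsilon^q,\qquad y_j=\varepsilon k^{-1/q}\,\mathrm{sign}(S_j)\quad(1\le j\le k),$$
and all other coordinates zero. It lies in $\mathcal K$, so
$$\mathbb E\,\mathrm{Regret}_T\ge\frac\varepsilon4\,k^{1/2-1/q}\sqrt T-LT\varepsilon^q\ge\frac{\varepsilon W}6-LT\varepsilon^q.$$
Choose $\varepsilon:=(W/(12LT))^{1/(q-1)}\le1$. The right side becomes
$$\frac{\varepsilon W}{12}=12^{-\frac q{q-1}}\,L^{-\frac1{q-1}}\,(mT)^{\frac{q-2}{2(q-1)}}.\qquad∎$$
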